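# On progressive sharpening, isoperimetry and the sharpness of good minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a trade-off between loss and curvature in deep networks, and derive progressive sharpening from it. Take $N$ samples from a Lipschitz generator, a ReLU or leaky ReLU network of any depth $L$, and either the cross-entropy or the square cost. Once the training loss $\ell$ is below a constant, the largest eigenvalue $\lambda$ of its Hessian and the first weight matrix $W_1$ satisfy $\lambda\,\ell\,\|W_1\|_F^2\ge c_0>0$. This holds at all polynomially bounded parameters with Jacobian norm up to order $N/\log N$, a range which is optimal up to the logarithm. We deduce polynomial growth of the sharpness along training trajectories. For labels produced by a teacher network, we show that every near-minimiser of the cross-entropy with weight decay $\gamma$ has sharpness of order exactly $\gamma^{-(L-2)/(L+2)}$, down to a critical value of $\gamma$. For $L\ge3$ the sharpness peaks at $N^{1-2/L}$, up to a logarithm, and then collapses to zero.

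## 1 Introduction

This paper asks why training a deep network increases the curvature of its loss, and by how much. Under gradient descent with step size $\eta$, the largest Hessian eigenvalue (the *sharpness*) is observed to rise until it reaches $2/\eta$. The rise is greater for deeper networks and larger datasets, and with the cross-entropy cost it is eventually reversed [2].

MacDonald, Valmadre and Lucey [1] proposed a cause: fitting the data makes the input-output Jacobian large, and a large Jacobian makes the Hessian large. Both steps were left incomplete. Their lower bound on the Jacobian [1, Theorem 5.1] subtracts an uncontrolled local variation term, which for ReLU networks can be as large as the Jacobian itself. The passage to the Hessian is an ansatz [1, Ansatz 3.1]. The cross-entropy poses a further obstacle, because its second derivative multiplies the Jacobian and vanishes as the loss falls.

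We replace their comparison of pairs of points by an isoperimetric argument. When classes touch, a model's prediction must pass from one label to another across a layer around the class boundary. If the loss is $\ell$, this layer has mass $O(\ell)$, so the slope across it is at least of order $1/\ell$. The second derivative of the cost does not vanish in the layer, and the weighted squared Jacobian therefore integrates to at least order $1/\ell$.

We obtain the following results.

1. In Section 4 we prove this inequality for arbitrary models, with a constant within $\pi^2/6$ of optimal for the cross-entropy. We then transfer it to the training sample, with no local variation term.
2. In Section 5 we deduce the law $\lambda\ell\|W_1\|_F^2\ge c_0$ for the Hessian of the training loss. For leaky ReLU networks trained by gradient flow we eliminate $W_1$. The sharpness is then at least of order $\ell^{-1/2}$ for the square cost at any depth, and $\ell^{-1/3}$ for the cross-entropy at depth three, up to a cutoff that grows as a power of $N$.
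3. In Section 6 we give matching upper and lower bounds on the sharpness of all near-minimisers of the cross-entropy with weight decay, at every depth. These exhibit the growth with depth, the growth with dataset size and the final collapse.

## 2 Related work

**Flatness, Jacobians and generalisation:** That the first layer converts parameter derivatives into input derivatives was observed by Ma and Ying [10], and developed in [11, 1]. Our Lemma 3.1 is a version of their observation. For two-layer ReLU networks with the square cost, sharpness is known to control a weighted variation norm [12, 13]. Those arguments are specific to one hidden layer.

**Progressive sharpening and edge of stability:** The analysis of the edge of stability in [3] assumes progressive sharpening, and [9] studies why the curvature along gradient steps concentrates at $2/\eta$. Sharpening itself has been analysed in two-layer linear networks [4], quadratic models [5] and a minimal ReLU classifier [8]. The closest lower bounds are those of Marion and Chizat [6] for minimisers of deep linear regression, and of Yoo, Song and Yun [7], who relate sharpness to depth and dataset difficulty in linear networks of width one. We know of no earlier result which determines the order of the sharpness, in terms of depth and sample size, for deep nonlinear networks.

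**Isoperimetry and boundary layers:** Bubeck and Sellke [14] use isoperimetry to bound from below the Lipschitz constant of models that fit noise. We need instead the Jacobian at the training points, since the Hessian sees only these. Our use of the Cauchy–Schwarz inequality comes from the theory of phase transitions [15], and our rotation argument from Pisier and Ledoux [16]. Boundary layers are used in [17, 18] to explain power laws in the cross-entropy loss. The conservation law we use is from [19], and the link between sharpness and the norm of the output layer is from [4].

## 3 Background and paper outline

### 3.1 Networks and their sharpness

A network of depth $L$ with $K$ outputs is given by
$$z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1},\qquad f(x)=z_L\in\mathbb R^K,$$
where $\sigma(t)=\max(t,\alpha t)$ and $0\le\alpha\le1$. The vector $\theta\in\mathbb R^M$ lists all weights and biases. The cost $c(z,y)$ is either the cross-entropy $-\log\operatorname{softmax}(z)_y$ or the square cost $\frac12\|z-e_y\|^2$. We put $\omega=4$ for the former and $\omega=32$ for the latter. Writing $\hat{\mathbb E}$ for the average over the sample $(x_i,y_i)_{i\le N}$, the training loss is $\ell(\theta)=\hat{\mathbb E}\,c(f(x),y)$.

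Let $D_l(x)$ be diagonal, with entry $1$ where $z_l(x)$ is positive and $\alpha$ elsewhere. As in automatic differentiation, we take derivatives with these matrices held fixed. This gives the classical derivatives whenever no hidden preactivation vanishes. Thus $Jf=W_LD_{L-1}\cdots D_1W_1$, and we define
$$\lambda(\theta)=\lambda_{\max}\big(D^2\ell(\theta)\big),\qquad \Lambda(\theta)=\sup_x\|Jf(x)\|_2\le\|\theta\|^L .$$

### 3.2 The Gauss-Newton matrix and input-output Jacobians

For both costs, the Hessian $D^2c$ in the output variable does not depend on the label. We use it to weight the Jacobian:
$$\mathcal J(x)=\operatorname{tr}\big(Jf(x)^T\,D^2c(f(x))\,Jf(x)\big).$$

**Lemma 3.1.** *For every $\theta$ one has $\hat{\mathbb E}\mathcal J\le\lambda(\theta)\|W_1\|_F^2$. For the cross-entropy one also has*
$$\lambda(\theta)\le C\,\ell(\theta)\,(1+\|\theta\|)^{2L-2},$$
*where $C$ depends only on the architecture and a bound on the inputs.*

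The first bound uses the $b_1$ block of the Hessian, which equals the corresponding Gauss-Newton block exactly. We therefore need no assumption that the Gauss-Newton matrix dominates the spectrum. Section 4 bounds $\hat{\mathbb E}\mathcal J$ from below, Sections 5 and 6 draw the consequences, and Appendix A contains the proofs.

## 4 General theory

**Definition 4.1.** A distribution $\mathbb P$ of pairs $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$ is **$\kappa$-generated** if $X=g(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $g$ is $\kappa$-Lipschitz.

Let $Z'$ be an independent copy of $Z$, and put $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$. The **noise sensitivity** $\nu(\vartheta)$ is the probability that conditionally independent labels drawn at $Z$ and $Z_\vartheta$ differ.

Gaussians, uniform distributions on cubes and their images under Lipschitz generators are all examples. Throughout, $\mathbb P$ is $\kappa$-generated and its label is not constant, so that
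$$\mu:=\nu(\pi/2)=1-\sum_k\mathbb P(Y=k)^2>0 .$$

Our first theorem requires no particular architecture.

**Theorem 4.2.** *Let $f$ be a network as in Section 3, or any Lipschitz $C^1$ function, and let $\bar\ell=\mathbb E\,c(f(X),Y)$. Then*
$$\bar\ell\cdot\mathbb E\mathcal J(X)\ \ge\ \frac{2\pi}{\omega\kappa^2}\,\sup_{0<\vartheta\le\pi/2}\left(\frac{(\nu(\vartheta)-4\bar\ell)_+}{\vartheta}\right)^2 .$$

More intricate labellings have larger noise sensitivity, and so force larger Jacobians. To test the constant, label a standard Gaussian input by the sign of its first coordinate, so that $\nu(\vartheta)=\vartheta/\pi$. Use the cross-entropy, with logit difference equal to $r$ times that coordinate. As $r\to\infty$, the left side tends to $\pi/12$ and the right side to $1/(2\pi)$. Their ratio is $\pi^2/6$.

On a finite sample, a network can escape the inequality by hiding its transitions between the training points. The next theorem shows that this requires a Jacobian nearly linear in $N$. From now on $X$ is bounded and the sample is i.i.d. Fix $0<\epsilon<1/2$ and define
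$$B_N=\frac{N}{C_0M\log(N/\epsilon)},\qquad \Theta_N=\{\theta:\Lambda(\theta)\le B_N,\ \|\theta\|\le N^2\},\qquad c_0=\frac{\mu^2}{16\,\omega\kappa^2}.$$
Here $C_0$ is a sufficiently large constant depending only on $\mathbb P$ and $L$.

**Theorem 4.3.** *Suppose $B_N\ge1$. With probability at least $1-\epsilon$, every $\theta\in\Theta_N$ with $\ell(\theta)\le\mu/32$ satisfies $\ell(\theta)\cdot\hat{\mathbb E}\mathcal J\ge c_0$.*

## 5 Progressive sharpening

Lemma 3.1 and Theorem 4.3 immediately give our main inequality.

**Theorem 5.1.** *Suppose $B_N\ge1$. With probability at least $1-\epsilon$, every $\theta\in\Theta_N$ with $\ell(\theta)\le\mu/32$ satisfies*
$$\lambda(\theta)\,\ell(\theta)\,\|W_1\|_F^2\ \ge\ c_0 .$$

The point $\theta$ need not be critical, and may have been produced by any optimiser. The constant $c_0$ involves neither depth nor width. The theorem becomes false if $B_N$ is replaced by a large multiple of $N$ (see the end of Appendix A).

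Below, the architecture is fixed and $N$ is sufficiently large, so $B_N$ has order $N/\log N$. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\mathbb P$, the architecture, $\epsilon$ and the constants in the hypotheses. They never depend on $N$, the time, the step size or the weight decay.

**Progressive sharpening:** Theorem 5.1 forces the sharpness up unless the first layer grows like $\ell^{-1/2}$. The training dynamics limit this possibility.

A *descent trajectory* $(\theta_t)$ is either a gradient flow for $\ell$, in the sense of Clarke subgradients, or a run of gradient descent $\theta_{t+\eta}=\theta_t-\eta\nabla\ell(\theta_t)$ with $\eta\le1$ in which every step satisfies
$$\ell(\theta_{t+\eta})\le\ell(\theta_t)-a\eta\|\nabla\ell(\theta_t)\|^2. \tag{1}$$
We fix $a\in(0,1]$ and a bound on $\|\theta_0\|$. The initialisation is otherwise arbitrary.

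Call the class boundary *planar* if, for some nonzero affine function $u$, the label is almost surely a function of $Z$ that is locally constant on $\{u\circ g\ne0\}$. For two classes and uniform data on a cube, generated coordinatewise, this means that the classes are linearly separable.

**Theorem 5.2.** *Let $\alpha>0$. With probability at least $1-2\epsilon$, every descent trajectory has the following properties.*

*(a) Take the square cost and any $L\ge2$. At all times, $(\hat{\mathbb E}\|Jf\|_F^2)^{1/2}\lesssim\lambda(\theta_t)$. Whenever $\ell(\theta_t)\le\mu/32$,*
$$\lambda(\theta_t)\gtrsim\min\big\{\ell(\theta_t)^{-1/2},\ B_N^{2/L}\big\}.$$

*(b) Take the cross-entropy, $L=3$, $K=2$ and a boundary that is not planar. There is a constant $\ell_*>0$ such that, if $\ell(\theta_{t_0})\le\ell_*$ at some time $t_0\le\ell_*B_N^{2/3}$, then for all $t\ge t_0$,*
$$\sup_{t_0\le s\le t}\lambda(\theta_s)\gtrsim\min\big\{\ell(\theta_t)^{-1},\ B_N\big\}^{1/3}.$$

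The first claim in (a) bounds the Jacobian by the sharpness throughout training, which is the kind of statement requested in [1, Section 7]. By (b), a trajectory which reaches a constant loss in moderate time and goes on to fit the sample must pass through sharpness at least of order $(N/\log N)^{1/3}$.

For all depths and both costs, and including the ReLU, we can instead read the sharpening off the loss curve.

**Theorem 5.3.** *Let $0<\beta<1$ and $A>0$. With probability at least $1-\epsilon$, every descent trajectory with $\ell(\theta_s)\le A(1+s)^{-\beta}$ for all $s\le t$ satisfies*
$$\lambda(\theta_t)\gtrsim t^{2\beta-1},\qquad\text{provided}\quad C\le t\le C^{-1}B_N^{2/(L(1-\beta))}.$$

Thus any power law faster than $t^{-1/2}$ forces sharpening.

**Edge of stability:** Fix a small step size $\eta$, and let $N$ be large in terms of $\eta$. In the setting of Theorem 5.2(a), gradient descent cannot take the loss below order $\eta^2$ unless it violates (1) or its sharpness exceeds $2/\eta$. In the setting of (b), the threshold is $\eta^3$. Accurate fitting therefore requires leaving the regime assumed in classical convergence proofs.

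**Wide networks:** Theorem 5.1 requires more samples than parameters. For networks of any width, the same inequality holds at a nearby point.

**Theorem 5.4.** *Take the cross-entropy. There is a constant $C$, depending only on $\mathbb P$, $L$ and $\epsilon$, for which the following holds with probability at least $1-\epsilon$, simultaneously for all widths. Put $B=N^{1/4}/C$, and suppose $(1+\|\theta\|)^L\le B$ and $\ell(\theta)\le1/C$. Then replacing $b_1$ by $b_1+W_1v$, for some $\|v\|\le1/B$, gives a point $\theta'$ with*
$$\ell(\theta')\le e^2\ell(\theta),\qquad\lambda(\theta')\,\ell(\theta')\,\|W_1\|_F^2\ge c_0 .$$

## 6 Flat minima and generalisation

We now take the cross-entropy, with any $\alpha\in[0,1]$, and add weight decay:
$$\ell_\gamma(\theta)=\ell(\theta)+\tfrac\gamma2\|\theta\|^2 .$$
Fix $A\ge1$, and call $\theta$ a *near-minimiser* if $\ell_\gamma(\theta)\le A\inf\ell_\gamma$. The sharpness $\lambda$ still refers to $\ell$; the penalty only adds $\gamma$ to it.

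We assume that $Y=\arg\max_kf^*_k(X)$ for a teacher network $f^*$ of the same depth and activation, each of whose hidden layers is strictly narrower than the student's. We also assume that its margin $m=f^*_Y-\max_{k\ne Y}f^*_k$ satisfies
$$\mathbb P(m\le u)\le C_*u\qquad\text{for all }u>0. \tag{2}$$
Since $m$ is piecewise affine, (2) holds for uniform data on a cube whenever ties have probability zero. Finally, let $\operatorname{err}(\theta)=\mathbb E[1-\operatorname{softmax}(f(X))_Y]$, the test error of a label drawn from the network's prediction.

**Theorem 6.1.** *Let $\gamma_N=N^{-(L+2)/L}$. With probability at least $1-2\epsilon$, the following hold for every $0<\gamma\le1$ and every near-minimiser $\theta$ of $\ell_\gamma$.*

*(a) If $CB_N^{-(L+2)/L}\le\gamma\le1/C$, then*
$$\lambda(\theta)\asymp\gamma^{-\frac{L-2}{L+2}},\qquad\operatorname{err}(\theta)\asymp\gamma^{\frac L{L+2}}.$$
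*The upper bound on $\lambda(\theta)$ holds for all $\gamma\ge\gamma_N$.*

*(b) If $\gamma\le\gamma_N$, then*
$$\lambda(\theta)\lesssim N^{1-2/L}\,\frac{\gamma}{\gamma_N}\log^2\frac{e\gamma_N}{\gamma}.$$

*Consequently, for $L\ge2$, the supremum $\lambda_{\rm peak}$ of the sharpness over all such $\gamma$ and $\theta$ satisfies*
$$(N/\log N)^{1-2/L}\ \lesssim\ \lambda_{\rm peak}\ \lesssim\ N^{1-2/L}.$$

**Depth and dataset size:** As $\gamma$ decreases through the range in (a), linear models flatten, two-layer networks keep sharpness of constant order, and deeper networks sharpen. For $L\ge3$ the peak grows with $N$, with an exponent that increases with $L$.

**Cross-entropy and weight decay:** In range (a) we have $\lambda\asymp\operatorname{err}^{-(1-2/L)}$. For $L\ge3$, the sharper near-minimisers are therefore the ones with smaller test error in this sense. Part (b) gives the vanishing of the sharpness as weight decay is removed, which was observed in [20, 1].

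**Learning rate:** Any point covered by Theorem 5.1 satisfies $\ell_\gamma^2\ge2\gamma\ell\|W_1\|_F^2\ge2c_0\gamma/\lambda$. If it is linearly stable at step size $\eta$, then $\lambda\le2/\eta$, and so $\ell_\gamma\ge\sqrt{c_0\eta\gamma}$. This floor is present even without gradient noise.

## 7 Discussion

We have proved that sharpening accompanies successful training, but not that training succeeds, nor that the sharpness increases monotonically. Outside the cases of Theorem 5.2, we control the first layer through a rate of decay or through near-optimality. We do not know whether a small loss alone forces sharpening along gradient flow for ReLU networks, or for the cross-entropy at depth four and above.

The setting also has limits. In the overparameterised regime we obtain only Theorem 5.4. The constant $c_0$ is small when the classes are nearly disconnected. The first layer must have a free bias, so convolutional and batch-normalised first layers are not covered.

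## 8 Conclusion

The mechanism proposed in [1] can be made rigorous by averaging the weighted Jacobian over the class boundary. It yields a lower bound on the sharpness throughout the stated range of parameters. With weight decay and teacher labels this bound is tight, and it determines how the sharpness depends on depth and, up to a logarithm, on sample size.

## References

1. L. MacDonald, J. Valmadre, S. Lucey. On progressive sharpening, flat minima and generalisation. arXiv:2305.14683.
2. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.
3. A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.
4. Z. Wang, Z. Li, J. Li. Analyzing sharpness along GD trajectory. NeurIPS 2022.
5. A. Agarwala, F. Pedregosa, J. Pennington. Second-order regression models exhibit progressive sharpening to the edge of stability. ICML 2023.
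6. P. Marion, L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS 2024.
7. G. Yoo, M. Song, C. Yun. Understanding sharpness dynamics in NN training with a minimalist example. ICML 2025.
8. Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007.
9. E. Litman. The origin of edge of stability. arXiv:2604.20446.
10. C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS 2021.
11. M. Gamba, H. Azizpour, M. Björkman. On the Lipschitz constant of deep networks and double descent. arXiv:2301.12309.
12. M. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR 2023.
13. T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang. Generalization below the edge of stability. arXiv:2510.18120.
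14. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.
15. L. Modica, S. Mortola. Un esempio di Γ-convergenza. Boll. Un. Mat. Ital. B, 1977.
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces, 1986; M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bull. Sci. Math., 1994.
17. Y. Liu, Z. Liu, C. Pehlevan, J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
18. M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
19. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.
20. D. Granziol. Flatness is a false friend. arXiv:2006.09091.
21. D. Haussler. Decision theoretic generalizations of the PAC model. Inform. and Comput., 1992.
22. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
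23. P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
24. D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
25. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.
26. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.
27. H. Daniels. The statistical theory of the strength of bundles of threads. Proc. Roy. Soc. A, 1945.

## Appendix A: Proofs

**Proof of Lemma 3.1.** With the $D_l$ fixed, $f(x)$ is affine in the parameters of any one layer. Hence, for a direction $v$ supported in one layer,
$$v^TD^2\ell\,v=\hat{\mathbb E}\big[(\partial_vf)^TD^2c\,(\partial_vf)\big]. \tag{3}$$
Moving $b_1$ along the $j$th column of $W_1$ has the same effect on $f$ as moving $x$ along the $j$th coordinate. Summing (3) over these columns gives $\hat{\mathbb E}\mathcal J\le\lambda\|W_1\|_F^2$.

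For the cross-entropy, let $p=\operatorname{softmax}(z)$. Then
$$\|Dc\|_1=2(1-p_y)\le2c,\qquad\operatorname{tr}D^2c=1-\|p\|^2\le2c. \tag{4}$$
With the $D_l$ fixed, $f(x)$ is a polynomial in $\theta$ of degree at most $L$ with bounded coefficients. Its first and second derivatives are therefore $O((1+\|\theta\|)^{L-1})$. Substituting into $D^2\ell=\hat{\mathbb E}[Df^TD^2c\,Df+Dc\,D^2f]$ gives the upper bound. ∎

We next convert outputs into predictions $q=s\circ f\in[0,1]^K$. For the cross-entropy, $s$ is the softmax. For the square cost, $s_k(z)=\phi(z_k)$, where $\phi(t)=4\int_0^t\min(r,1-r)_+\,dr$. We write $Jq=Ds(f)Jf$, and $\|A\|_{2,1}$ for the sum of the Euclidean norms of the rows $A_k$ of a matrix $A$.

**Lemma A.1.** *For all $z$, $y$ and $A$,*
$$\|s(z)-e_y\|_1\le4c(z,y),\qquad\|Ds(z)A\|_{2,1}^2\le\omega\,c(z,y)\operatorname{tr}\big(A^TD^2c(z)A\big).$$

*Proof.* For the cross-entropy, $\|p-e_y\|_1=2(1-p_y)\le2c$. Put $\bar A=\sum_kp_kA_k$. The trace equals $\sum_kp_k\|A_k-\bar A\|^2$. The rows of $Ds\,A$ are $p_k(A_k-\bar A)$, and they sum to zero. Hence
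$$\|Ds\,A\|_{2,1}\le2\sum_{k\ne y}p_k\|A_k-\bar A\|\le2\sqrt{1-p_y}\,\Big(\sum_kp_k\|A_k-\bar A\|^2\Big)^{1/2}. \tag{5}$$

For the square cost and $j\in\{0,1\}$, we have $\phi(j)=j$ and $|\phi'(t)|\le4|t-j|$. Thus $|\phi(t)-j|\le2(t-j)^2$, which gives the first bound. The second follows from $\sum_k|\phi'(z_k)|\|A_k\|\le4\|z-e_y\|\|A\|_F$. ∎

**Proof of Theorem 4.2.** The chain rule $J(q\circ g)=Jq(g)\,Jg$ holds almost everywhere. For networks this follows layer by layer, because the gradient of a Lipschitz function vanishes almost everywhere on its zero set.

For each $t$, the vectors $Z_t$ and $dZ_t/dt$ are independent standard Gaussians. For a real Lipschitz function $h$, integration in $t$ therefore gives
$$\mathbb E|h(Z_\vartheta)-h(Z)|\le\vartheta\sqrt{2/\pi}\;\mathbb E\|\nabla h(Z)\|.$$
Apply this to each $q_k\circ g$. Distinct one-hot labels are at distance $2$ in $\|\cdot\|_1$, so the triangle inequality gives
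$$2\nu(\vartheta)\le2\,\mathbb E\|q(X)-e_Y\|_1+\kappa\vartheta\sqrt{2/\pi}\;\mathbb E\|Jq(X)\|_{2,1}. \tag{6}$$
By Lemma A.1 and Cauchy–Schwarz, the two expectations are at most $4\bar\ell$ and $(\omega\bar\ell\,\mathbb E\mathcal J)^{1/2}$ respectively. Rearranging proves the theorem. ∎

Inequality (6) also holds for any Lipschitz $C^1$ map $q$. At $\vartheta=\pi/2$ it implies
$$\mathbb E\|Jq\|_{2,1}\ge\frac{3}{2\kappa}\big(\mu-\mathbb E\|q-e_Y\|_1\big). \tag{7}$$

The next lemma combines relative deviation bounds [21] with the counting of activation patterns [22]. An affine function is called *unit* if its coefficient vector, including the constant term, has norm one.

**Lemma A.2.** *Fix $\delta>0$. Suppose that $C_0$ is large enough in terms of $\mathbb P$, $L$ and $\delta$, and that $B_N\ge1$. With probability at least $1-\epsilon$, all $\theta\in\Theta_N$ and all unit affine $u$ satisfy*
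$$\mathbb E\|q-e_Y\|_1\le8\ell(\theta)+\delta/B_N,\qquad\mathbb E\big[|u|\,\|Jq\|_{2,1}\big]\le2\,\hat{\mathbb E}\big[|u|\,\|Jq\|_{2,1}\big]+\delta .$$

*Proof.* First let $\mathcal H$ be a class of $[0,1]$-valued functions whose restriction to any $2N$ points of the support has a $1/N$-net, in the maximum norm, of size at most $e^H$. Put $S=\sup_{h}(\mathbb Eh-2\hat{\mathbb E}h)$. Write $h_i$ and $h_i'$ for the values of $h$ on the sample and on an independent copy. By Jensen's inequality,
$$\mathbb Ee^{NS/3}\le\mathbb E\sup_h\exp\Big(\tfrac13\sum_i(h_i'-2h_i)\Big).$$
Swap each pair of points independently with probability $1/2$, which preserves the distribution, and condition on the $2N$ points. Passing to the net costs a factor $e$. For a fixed element of the net, the $i$th swap contributes the factor
$$e^{-(h_i+h_i')/6}\cosh\tfrac{h_i-h_i'}{2}\le\exp\Big(-\tfrac{h_i+h_i'}6+\tfrac{(h_i-h_i')^2}8\Big)\le1 .$$
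So $\mathbb Ee^{NS/3}\le e^{H+1}$. By Markov's inequality, $S\le3(H+1+\log(2/\epsilon))/N$ with probability at least $1-\epsilon/2$.

Let $\|X\|\le R$. We apply this to the two classes
$$\frac{\|q(x)-e_y\|_1}{K},\qquad\frac{|u(x)|\,\|Jq(x)\|_{2,1}}{2K(1+R)B_N},\qquad\theta\in\Theta_N .$$
Both take values in $[0,1]$, the second because the rows of $Ds$ have norm at most $2$. In the rest of this proof, $C$ depends only on $\mathbb P$ and $L$.

By Warren's theorem in the form of [23], $n\ge M$ polynomials of degree at most $L$ in $M$ variables realise at most $(8eLn/M)^M$ sign vectors in $\{-,0,+\}^n$. Given the activation patterns of the earlier layers on $2N$ inputs, the preactivations of the next layer are at most $2NM$ such polynomials in $\theta$. There are thus at most $(16eLN)^{ML}$ patterns in total.

For a fixed pattern, the values of both functions are given by formulas that are $N^C$-Lipschitz in $(\theta,u)$ on $\{\|\theta\|\le N^2,\ \|u\|\le1\}$. This uses that $s$ and $Ds$ are Lipschitz. Since $d+1\le M\le N$, this set can be divided into $N^{C'M}$ cells on each of which the formulas vary by at most $1/N$. Choose one admissible $(\theta,u)$ for each pattern and cell containing one. This gives a net with $H\le CM\log N$.

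Hence $S\le C/(C_0B_N)$ for both classes. Undo the normalisations, apply the first bound of Lemma A.1, and take $C_0$ large. ∎

**Proof of Theorem 4.3.** Apply Lemma A.2 with $u=1$ and $\delta\le\min\{\mu/4,\mu/(4\kappa)\}$. If $\ell\le\mu/32$, then $\mathbb E\|q-e_Y\|_1\le\mu/2$. By (7), $\mathbb E\|Jq\|_{2,1}\ge3\mu/(4\kappa)$, and therefore $\hat{\mathbb E}\|Jq\|_{2,1}\ge\mu/(4\kappa)$. Lemma A.1 and Cauchy–Schwarz on the sample give
$$\big(\hat{\mathbb E}\|Jq\|_{2,1}\big)^2\le\omega\,\ell\;\hat{\mathbb E}\mathcal J, \tag{8}$$
and the result follows. ∎

For Theorem 5.2(b) we need to know that the transition layer cannot concentrate on a single hyperplane.

**Lemma A.3.** *Suppose $K=2$ and the boundary is not planar. There is $\delta_0>0$, depending only on $\mathbb P$ and its generator, such that every network with $\mathbb E\|q-e_Y\|_1\le\delta_0$ satisfies $\mathbb E[|u|\,\|Jq\|_{2,1}]\ge\delta_0$ for every unit affine $u$.*

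*Proof.* Otherwise there are sequences $q^{(n)}$ and $u_n$ along which both expectations tend to zero. Passing to a subsequence, $u_n$ converges to a unit affine function $u$. The functions $h_n=q^{(n)}_1\circ g$ converge in Gaussian $L^1$ to a function $\chi$ with $\chi(Z)=1_{Y=1}$ almost surely.

On any closed ball in $\{u\circ g\ne0\}$, the Gaussian density is bounded below, and so eventually is $|u_n\circ g|$. Hence $\nabla h_n\to0$ in $L^1$ on that ball, and $\chi$ is almost everywhere constant on it. The boundary is then planar, a contradiction. ∎

**Proof of Theorem 5.2.** We first bound the parameters along a descent trajectory.

For a locally Lipschitz function definable in an o-minimal structure, such as $\ell$, every Clarke gradient flow satisfies $\dot\ell=-\|\dot\theta\|^2$ almost everywhere [24, Lemma 5.2 and Theorem 5.8]. This identity or (1), together with Cauchy–Schwarz, gives
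$$\|\theta_t-\theta_s\|^2\le(t-s)\,\ell(\theta_s)/a\qquad(s\le t). \tag{9}$$
Also $\ell(\theta_t)\le\ell(\theta_0)\lesssim1$.

For $l<L$, the network is unchanged if $W_l,b_l,b_{l+1},\dots,b_{L-1}$ are multiplied by $r>0$ and $W_L$ is divided by $r$. Gradients of $\ell$, and hence Clarke subgradients, are therefore orthogonal to the gradient of
$$Q_l=\|W_l\|_F^2+\sum_{j=l}^{L-1}\|b_j\|^2-\|W_L\|_F^2 .$$
So $Q_l$ is constant along a flow. A gradient step increases it by at most $\eta^2\|\nabla\ell\|^2$, and by (1) these increases total at most $\ell(\theta_0)/a$. With $\rho=1+\|W_L\|_F$, it follows that all parameters other than $b_L$ have norm $O(\rho)$. In particular, $\Lambda\lesssim\rho^L$ and $\|f(x_i)-b_L\|\lesssim\rho^L$.

For the square cost, boundedness of the loss now gives $\|b_L\|\lesssim\rho^L$. In case (b), invariance of the softmax under shifts shows that the sum of the rows of $W_L$ and the sum of the entries of $b_L$ are conserved. Each sample has cost $O(N)$, and both labels occur with probability at least $1-\epsilon$. It follows that $\|b_L\|\lesssim N+\rho^L$. In both cases there is thus a threshold $\rho_N\asymp B_N^{1/L}$ such that
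$$\rho\le\rho_N\quad\Longrightarrow\quad\theta_t\in\Theta_N .$$

*(a)* In (3), move $b_{L-1}$ along the largest row of $W_L$. Since $D_{L-1}\succeq\alpha I$, this gives $\lambda\ge\alpha^2\|W_L\|_F^2/K$. Moving $b_L$ gives $\lambda\ge1$. Hence $\|W_1\|_F^2\lesssim\rho^2\lesssim\lambda$, and Lemma 3.1 yields the Jacobian bound.

If $\rho\le\rho_N$, Theorem 5.1 gives $\lambda^2\ell\gtrsim1$. Otherwise $\lambda\gtrsim\rho_N^2\asymp B_N^{2/L}$.

*(b)* We take $C_0$ large enough that Lemma A.2 holds with $\delta\le\delta_0/2$. Consider a time at which $\rho\le\rho_N$ and $\ell\le\ell_*$, where $\ell_*\le\min\{\mu/32,\delta_0/16\}$.

By (4), $\hat{\mathbb E}\mathcal J\le2\ell\Lambda^2$. Theorem 4.3 then gives $\Lambda\gtrsim1/\ell$, so $\rho\gtrsim\ell^{-1/3}$. Let $w=W_3^T(e_1-e_2)$. The sum of the rows of $W_3$ is bounded, so $\|w\|\gtrsim\rho$ if $\ell_*$ is small enough.

Let $j$ be the first-layer neuron whose weights and bias have the largest norm $r$. Then $z_{1,j}=ru$ with $u$ unit affine, and $0<\|W_1\|_F^2\le Mr^2$. Put $F=f_1-f_2$. When $W_2$ moves in the unit direction $we_j^T/\|w\|$, the derivative of $F$ is $(w^TD_2w/\|w\|)\,\sigma(z_{1,j})$, whose absolute value is at least $\alpha^2\|w\|\,r|u|$. By (3) and Lemma 3.1,
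$$\hat{\mathbb E}[q_1q_2u^2]\le\frac{\lambda}{\alpha^4\|w\|^2r^2},\qquad\hat{\mathbb E}\big[q_1q_2\|\nabla F\|^2\big]=\hat{\mathbb E}\mathcal J\le\lambda Mr^2 .$$
Now $\|Jq\|_{2,1}=2q_1q_2\|\nabla F\|$. Lemmas A.2 and A.3, followed by Cauchy–Schwarz, give
$$\frac{\delta_0}4\le\hat{\mathbb E}\big[|u|\,\|Jq\|_{2,1}\big]\le\frac{2\sqrt M\,\lambda}{\alpha^2\|w\|}.$$
Thus $\lambda\gtrsim\rho\gtrsim\ell^{-1/3}$ at every such time.

This proves (b) if $\rho\le\rho_N$ at time $t$. Suppose instead that $\rho>\rho_N$ at time $t$. By (9), at time $t_0$ we have $\rho\lesssim1+\sqrt{\ell_*}B_N^{1/3}$, so $\rho\le\rho_N$ there when $\ell_*$ is small and $N$ is large. The trajectory is continuous or, by (9), has bounded steps. Hence $\rho\in[\rho_N/2,\rho_N]$ at some time in $[t_0,t]$, and at that time $\lambda\gtrsim B_N^{1/3}$. ∎

**Proof of Theorem 5.3.** Inequality (9) holds for all $\alpha$ and both costs. Choose a time $t_1\in[1,2]$ of the trajectory, and put $t_{j+1}=2t_j$. Applying (9) on consecutive intervals,
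$$\|\theta_t\|\lesssim1+\sum_{t_j\le t}t_j^{(1-\beta)/2}\lesssim t^{(1-\beta)/2}.$$
For $t$ in the stated range, $\|\theta_t\|^L\le B_N$ and $\ell(\theta_t)\le\mu/32$. Theorem 5.1 gives $\lambda(\theta_t)\gtrsim t^{\beta}\,t^{-(1-\beta)}$. ∎

**Proof of Theorem 5.4.** We may assume $B\ge1$. Implicit constants in this proof do not depend on the widths. Fix a smooth probability density $\psi$ supported in the unit ball, and set $\tilde q(x)=\int q(x+v/B)\psi(v)\,dv$. Then
$$J\tilde q(x)=\int Jq(x+v/B)\psi(v)\,dv=-B\int q(x+v/B)\nabla\psi(v)^T\,dv. \tag{10}$$

We use two facts about Rademacher complexity.

- Scalar bias-free networks of depth $L$, with a positively homogeneous $1$-Lipschitz activation, layer Frobenius norms at most $T$ and inputs of norm at most $R$, have complexity at most $R(\sqrt{2L\log2}+1)T^L/\sqrt N$ [25, Theorem 1].
- Composing a vector-valued class with $1$-Lipschitz real functions gives complexity at most $\sqrt2$ times the sum of the complexities of its coordinates [26].

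Biases can be absorbed by adding a constant input and one constant neuron per hidden layer, which gives $T=B^{1/L}$. By these facts, (10) and convexity, the classes $\|\tilde q-e_y\|_1$ and $\|J\tilde q\|_{2,1}$ have complexity $O(B^2/\sqrt N)$. They are bounded by $O(B)$. By symmetrisation and the bounded differences inequality, with probability at least $1-\epsilon$ their empirical and true means differ uniformly by $O(B^2/\sqrt N)$. For large $C$, this is at most $\min\{\mu/4,\mu/(4\kappa)\}$.

A shift of the input by at most $1/B$ changes each logit by at most $1$, and so multiplies the cross-entropy by at most $e^2$. Hence $\mathbb E\|\tilde q-e_Y\|_1\le4e^2\ell+\mu/4\le\mu/2$. By (7) and the deviation bound, $\hat{\mathbb E}\|J\tilde q\|_{2,1}\ge\mu/(4\kappa)$.

By the first identity in (10), some $\|v\|\le1$ has $\hat{\mathbb E}\|Jq(x+v/B)\|_{2,1}\ge\mu/(4\kappa)$. The shifted function is the network with first bias $b_1+W_1v/B$. Apply (8) and Lemma 3.1 to that network. ∎

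**Proof of Theorem 6.1.** Use the spare neuron in each hidden layer to carry the constant $1$. This realises $f^*$ by student parameters $\theta^*$ whose biases vanish outside the first layer. The parameters $r\theta^*$ then realise $r^Lf^*$.

By Daniels' theorem [27], the empirical distribution function of $N$ independent uniform variables is at most $t/\epsilon$ for all $t>0$, with probability $1-\epsilon$. By the quantile transform and (2), the empirical distribution function of the margin is then at most $C_*u/\epsilon$ for all $u>0$. Its values are multiples of $1/N$, so it vanishes below $u_0=\epsilon/(C_*N)$. Consequently, for a constant $C_2$,
$$\ell(r\theta^*)\le K\,\hat{\mathbb E}e^{-r^Lm}\le\frac{KC_*}\epsilon\int_{u_0}^\infty r^Lu\,e^{-r^Lu}\,du\lesssim r^{-L}\exp\Big(-\frac{r^L}{C_2N}\Big). \tag{11}$$

Choose $r\ge1$ by
$$r^L=\begin{cases}\gamma^{-L/(L+2)},&\gamma\ge\gamma_N,\\ N\big(1+C_2\log(\gamma_N/\gamma)\big),&\gamma<\gamma_N.\end{cases}$$
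In both cases (11) gives $\ell_\gamma(r\theta^*)\lesssim\gamma r^2$. Every near-minimiser therefore satisfies
$$\ell(\theta)\lesssim\gamma r^2,\qquad\|\theta\|\lesssim r .$$
By Lemma 3.1, $\lambda(\theta)\lesssim\gamma r^{2L}$. Since $\gamma_NN^2=N^{1-2/L}$, this is the upper bound in both (a) and (b).

Now let $\gamma$ lie in the range in (a), with $C$ large. Then $\gamma r^2=r^{-L}$, and the bounds above give $\ell(\theta)\le\mu/32$ and $\|\theta\|^L\le B_N$. Theorem 5.1 yields
$$\lambda(\theta)\gtrsim r^{L-2}=\gamma^{-(L-2)/(L+2)}.$$

By Lemma A.2, $2\operatorname{err}(\theta)=\mathbb E\|q-e_Y\|_1\lesssim r^{-L}+B_N^{-1}\lesssim r^{-L}$. Conversely, the first inequality in (5) gives $\mathbb E\|Jq\|_{2,1}\le4\Lambda\operatorname{err}(\theta)$. Together with (7), this gives $\operatorname{err}(\theta)\gtrsim1/(1+\Lambda)\gtrsim r^{-L}$, which completes (a).

The lower bound on $\lambda_{\rm peak}$ follows from (a) at $\gamma=CB_N^{-(L+2)/L}$. The upper bound follows from (a) and (b), because $t\log^2(e/t)$ is bounded on $(0,1]$. ∎

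Finally, we verify the claim made after Theorem 5.1. Take $r^L=TN$ with $T$ a large constant. Then $\Lambda(r\theta^*)\lesssim TN$, while (11) and Lemma 3.1 show that at $r\theta^*$,
$$\lambda\,\ell\,\|W_1\|_F^2\lesssim\ell^2r^{2L}\lesssim e^{-2T/C_2}.$$
This is smaller than $c_0$ for large $T$. For a fixed architecture, the range of Theorem 5.1 is therefore optimal up to the factor $\log N$.
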